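\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\begin{frontmatter}

\title{Minimax Rates for Time-varying Coefficients in Differential Equation Models with Noisy and Rough Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a linear differential equation with time-varying coefficients whose state variables are all measured with error, at $n$ random times in each of $m$ experiments. The existing analysis treats one estimator, fixed $m$ and three times differentiable covariates. We determine the pointwise minimax rate for every $m$, every bounded noise level, and all H\"older exponents of the coefficients and of the covariates. The upper and lower bounds agree up to constants, except in part of the very low noise range, where they agree up to a power of $\log n$. For fixed $m$ and noise level, rough covariates cost nothing. As $m$ grows the rate reaches a plateau, and it can then improve again because clusters of observation times become informative.
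\end{abstract}

\begin{keyword}
differential equation\sep measurement error\sep minimax rate\sep random design\sep varying-coefficient models.
\end{keyword}
\end{frontmatter}

\section{Introduction}
When an ordinary differential equation (ODE) is fitted to data, its parameters often change with time, and the variables that enter it are seen only at finitely many times and with error. A basic model with these features is
\begin{equation}\label{ode}
X_{1l}'(t)=\bb(t)^T\bX_l(t),\qquad t\in[0,1],\quad 1\le l\le m,
\end{equation}
where $\bX_l=(X_{1l},\ldots,X_{pl})^T$ is the state in the $l$th experiment and $\bb=(\beta_1,\ldots,\beta_p)^T$ is unknown. No equation is imposed on the covariates $X_{2l},\ldots,X_{pl}$. The data are
\begin{equation}\label{obs}
\mathbf Y_{li}=\bX_l(t_i)+\boldsymbol\epsilon_{li},\qquad 1\le l\le m,\quad 1\le i\le n.
\end{equation}

For constant parameters there is a developed theory. It covers two-step methods, which smooth the data before fitting the equation \citep{varah,brunel,liang}, and their integral versions \citep{dattner}. For time-varying parameters, \citet{chenwu} analyzed a two-step method when the covariates multiplying the coefficients are free of error. \citet{xue} studied sieve least squares for closed systems, in which every state obeys a specified equation. More recently, minimax rates have been obtained for an unknown autonomous vector field \citep{schotz,siebel,henneuse}. In these nonparametric results the unknown function does not multiply an unrestricted noisy covariate.

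The closest work is \citet{lian}, later published as \citet{hong}. It studies the bias and variance of the two-step local quadratic estimator in (\ref{ode})--(\ref{obs}), with $m$ fixed, four error moments, and three derivatives for all functions. This leaves open what accuracy is attainable, whether the covariates have to be smooth, and how much is gained by repeating the experiment.

We answer these three questions. Let $\bb$ have smoothness $s$, let the covariates have smoothness $\alpha$, and put $\gamma=\min(\alpha,s)$. If the noise variance is $\sigma^2$ and $m\le\sigma^2n^{2\gamma+2}$, we show that the minimax rate for $\bb(t_0)$ is
\[
\Big(\frac{\sigma^2}{mn}\Big)^{s/(2s+3)}+n^{-(2\gamma+1)s/(2s+1)}.
\]
Beyond this range the second term can be improved, and Theorem \ref{main} gives the exponent in all cases, including $\sigma=0$. The theorem also shows that the orders stated in \citet{lian} cannot hold uniformly over the model (Remark \ref{compare}).

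Several of our tools have precedents. Integrating an ODE against test functions is the weak form used by \citet{clairon} and \citet{messenger}. Instruments obtained by sample splitting are used for constant parameters by \citet{kuang}. Correcting an interpolation rule at random nodes goes back to \citet{bakhvalov}; see \citet{leluc} and \citet{blanchet} for recent versions. Close pairs of random design points are known to improve variance estimation \citep{shen,dobriban}, and transitions between the number of curves and the number of sampling times were found for mean functions by \citet{cai}. What we add is an estimator based on Hermite identities over clusters of several times, and a lower bound that accounts for every configuration of the design.

\section{Estimators and error bounds}
For $u>0$, let $\|g\|_u$ be the H\"older norm on $[0,1]$: the sum of the supremum norms of $g,\ldots,g^{(j)}$ and of the $(u-j)$-H\"older constant of $g^{(j)}$, where $j=\lceil u\rceil-1$. Fix $t_0\in(0,1)$, $s,\alpha>0$ and $L\ge1$. The following assumptions are in force throughout.
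\begin{enumerate}
\item[(i)] The times $t_i$ are independent with an unknown density $f$ on $[0,1]$ that is $L$-Lipschitz and satisfies $1/L\le f\le L$.
\item[(ii)] The components of the errors are independent of each other and of the times. They have mean zero and variance at most $\sigma^2$, where $0\le\sigma\le1$.
\item[(iii)] $\|\beta_d\|_s\le L$ for all $d$, $\|X_{dl}\|_\alpha\le L$ for $d\ge2$, and $|X_{1l}(t_0)|\le L$.
\item[(iv)] The smallest eigenvalue of $\Gamma=m^{-1}\sum_l\bX_l(t_0)\bX_l(t_0)^T$ is at least $1/L$.
\end{enumerate}
Invertibility of $\Gamma$ is also used by \citet{lian}. Both $m\ge p$ and $\sigma$ may depend on $n$ in any way. Put $\gamma=\min(\alpha,s)$ if $p\ge2$ and $\gamma=s$ if $p=1$, and write
\[
\gamma=2k+c\quad(k\ge0\text{ an integer},\ 0<c\le2),\qquad
\tau=\frac{\sigma}{\sqrt m},\qquad \rho=\tau n^{\gamma+1}.
\]
For a bandwidth $h$ we put $N=nh$, and we always take $N\ge1$ and $[t_0-2h,t_0+2h]\subset(0,1)$. Constants $C$ may change between appearances. They depend only on $p,s,\alpha,L,t_0$ and, where one is specified, on an error probability $\varepsilon$. The symbols $O_P$ and $o_P$ are uniform in all other quantities.

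The estimator first combines the $m$ experiments into one matrix equation. Let $\mathbf Z_l$ be the average of $\mathbf Y_{li}$ over $\mathcal J=\{i\le n/2:|t_i-t_0|\le n^{-1/2}\}$, or zero if $\mathcal J$ is empty. Define
\[
U(t)=\frac1m\sum_l\mathbf Z_l\bX_l(t)^T,\qquad
\hat U_i=\frac1m\sum_l\mathbf Z_l\mathbf Y_{li}^T\quad(i>n/2),
\]
and let $V(t)$ and $\hat V_i$ be their first columns. By (\ref{ode}), $V'=U\bb$ exactly.

Let $q=\lceil s\rceil-1$ and $T(t)=(1,(t-t_0)/h,\ldots,(t-t_0)^q/h^q)^T$. We shall construct weights $A_i,B_i\in\mathbb R^{q+1}$, depending only on the times with $i>n/2$, that make
\[
\mathcal E=\sum_iB_i\otimes V'(t_i)-\sum_iA_i\otimes V(t_i)
\]
small. Given such weights, $\hat\bb(t_0)$ consists of the first $p$ coordinates of
\begin{equation}\label{est}
\hat\theta=\hat\Sigma^{-1}\sum_iA_i\otimes\hat V_i,\qquad
\hat\Sigma=\sum_i\{B_iT(t_i)^T\}\otimes\hat U_i.
\end{equation}
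We set $\hat\theta=0$ if $\hat\Sigma$ is singular. The first lemma shows that the combined equation has noise level $\tau$.

\begin{lem}\label{instr}
On an event of probability $1-o(1)$ determined by the data with $i\le n/2$, the following hold. We have $\|U\|_\gamma+\|V\|_{\gamma+1}\le C$. Given those data and all times, the matrices $\hat U_i-U(t_i)$ are independent and centered, with $\E\|\hat U_i-U(t_i)\|^2\le C\tau^2$. Moreover, $U(t_0)=\Gamma+o_P(1)$.
\end{lem}
\textit{Proof.} Gronwall's inequality bounds $X_{1l}$, and then (\ref{ode}) bounds $\|X_{1l}\|_1$. By (\ref{ode}) again, a bound on $\|X_{1l}\|_u$ gives one on $\|X_{1l}\|_{\min(u,\gamma)+1}$. Hence $\|X_{1l}\|_{\gamma+1}\le C$.

With probability $1-o(1)$ we have $|\mathcal J|\ge\sqrt n/C$. Given the times, the mean of $m^{-1}\sum_l|\mathbf Z_l-\bX_l(t_0)|^2$ is at most $C(n^{-\min(\gamma,1)}+|\mathcal J|^{-1})$, so this average is $o_P(1)$. In particular $m^{-1}\sum_l|\mathbf Z_l|^2\le C$ with probability $1-o(1)$. The claims follow from the Cauchy--Schwarz inequality and the identity $\hat U_i-U(t_i)=m^{-1}\sum_l\mathbf Z_l\boldsymbol\epsilon_{li}^T$. $\Box$

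\medskip
In the next three lemmas we condition on the first half of the data and assume this event, so that $U$ and $V$ are fixed functions.

Let $M=3(q+2)+k+2$. Sort the times with $i>n/2$ and cut $[0,1]$ at every $(M+1)$th one. An interval $I$ between two successive cuts is called a \emph{cell}, and its length is $\ell=\ell_I$. Condition on the cuts and on which indices fall in each cell. The $M$ interior points of each cell, listed by index, are then independent, both within and across cells. Their density on $I$ is
\begin{equation}\label{unif}
f\Big/\int_If=\ell^{-1}(1+O(\ell)).
\end{equation}
This is why $f$ need not be estimated.

Among the first $3(q+2)$ interior points, choose $q+2$ whose minimal spacing, written $\zeta\ell$, is largest. Let $\Pi g$ be the polynomial of degree at most $q+1$ interpolating $g$ at the chosen points, and put $\Lambda=\Lambda_I=\zeta^{-(q+1)}\ge1$. Call the last $k+2$ interior points $z_0,\ldots,z_{k+1}$.

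Sums over $I$ run over the cells that meet the window $[t_0-h,t_0+h]$. Let $\Omega$ be the event that these cells cover the window and lie in $[t_0-2h,t_0+2h]$.

\begin{lem}\label{cells}
(a) $\PP(\Omega^c)\le Ce^{-N/C}$, and $\E\sum_I\Lambda^2\ell^u\le C_uNn^{-u}$ for each $u\ge0$.

(b) The Lagrange basis polynomials of $\Pi$ have $j$th derivatives bounded by $C\Lambda\ell^{-j}$ on $I$. For $u\in\{\gamma,\gamma+1\}$, the function $v\mapsto(g-\Pi g)(\inf I+\ell v)$ has norm $\|\cdot\|_u$ at most $C\Lambda\ell^u\|g\|_u$.
\end{lem}
\textit{Proof.} Suppose $\zeta<v$. Greedy selection from the left then covers the $3(q+2)$ candidate points by at most $q+1$ intervals of length $v\ell$, each starting at a candidate. By (\ref{unif}) this has conditional probability at most $Cv^{2q+5}$. Thus the conditional mean of $\Lambda^2$ is bounded.

Let $\ell(t)$ be the length of the piece of the partition containing $t$, the two end pieces included. If $n\ell(t)>v$, one of the two intervals of length $v/(2n)$ adjacent to $t$ lies in $[0,1]$ and contains at most $M$ times. A binomial tail bound gives $\PP(n\ell(t)>v)\le Ce^{-v/C}$. Taking $t=t_0\pm h$ bounds $\PP(\Omega^c)$. For $u\ge1$ the moment bound follows from
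\[
\sum_I\ell^u\le\ell(t_0-h)^u+\ell(t_0+h)^u+\int_{t_0-h}^{t_0+h}\ell(t)^{u-1}dt.
\]
For $u=0$, count the times in the window. For $0<u<1$, use $(n\ell)^u\le1+n\ell$.

The first claim in (b) follows from the Lagrange formula. For the second, subtract from $g$ its Taylor polynomial of degree $\lceil u\rceil-1\le q+1$, which $\Pi$ reproduces, and apply the first claim to the remainder. $\Box$

\medskip
Let $K$ be a smooth probability density supported on $[-1,1]$, and put
\[
\phi(t)=\frac1hK\Big(\frac{t-t_0}h\Big)T(t),\qquad S_0=\int\phi T^T.
\]
The matrix $S_0$ is positive definite and does not depend on $h$. Our two sets of weights will both satisfy, for an effective sample size $N_*$,
\begin{equation}\label{stable}
\begin{gathered}
\sum_iB_iT(t_i)^T=S_0+O_P(N_*^{-1/2}),\\
\sum_i|B_i|=O_P(1),\qquad\sum_i|B_i|^2=O_P(N_*^{-1}).
\end{gathered}
\end{equation}

The first set discretizes the identity $\int\phi\otimes V'=-\int\phi'\otimes V$. For a bounded function $\varphi$ supported on the window, define $Q_i(\varphi)$ by requiring, for all $g$,
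\[
\sum_iQ_i(\varphi)g(t_i)=\sum_I\Big\{\int_I\varphi\,\Pi g+\ell\,\varphi(z_0)(g-\Pi g)(z_0)\Big\}.
\]
The \emph{quadrature weights} are $B_i=Q_i(\phi)$ and $A_i=-Q_i(\phi')$.

\begin{lem}\label{quad}
On $\Omega$, the quadrature weights satisfy (\ref{stable}) with $N_*=N$, and
\[
\mathcal E=O_P(n^{-\gamma}N^{-1/2}),\qquad\sum_i|A_i|^2=O_P\big((nh^3)^{-1}\big).
\]
\end{lem}
\textit{Proof.} The rule is exact for polynomials $g$ of degree at most $q+1$, so $\sum_iB_iT(t_i)^T=S_0$. For $t_i\in I$ we have $|Q_i(\varphi)|\le C\|\varphi\|_\infty\Lambda\ell$. Since $\|\phi\|_\infty\le C/h$ and $\|\phi'\|_\infty\le C/h^2$, Lemma \ref{cells}(a) gives the bounds on the weights.

Let $\|g\|_u\le C$ with $u\in\{\gamma,\gamma+1\}$. The quadrature error on $I$ is
\[
\ell\,\varphi(z_0)(g-\Pi g)(z_0)-\int_I\varphi\,(g-\Pi g),
\]
which is bounded by $C\|\varphi\|_\infty\Lambda\ell^{u+1}$. Condition also on the candidate points. These errors are then independent, and by (\ref{unif}) their means are bounded by $C\|\varphi\|_\infty\Lambda\ell^{u+2}$. By Chebyshev's inequality and Lemma \ref{cells}(a), their sum is
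\[
O_P\big(\|\varphi\|_\infty(\sqrt N\,n^{-u-1}+Nn^{-u-2})\big)=O_P\big(\|\varphi\|_\infty\sqrt N\,n^{-u-1}\big).
\]
Apply this with $(\varphi,g,u)=(\phi,V',\gamma)$ and with $(\phi',V,\gamma+1)$. The two errors have orders $n^{-\gamma}N^{-1/2}$ and $n^{-\gamma}N^{-3/2}$. $\Box$

\medskip
The second set of weights uses only those cells in which $z_0,\ldots,z_{k+1}$ are unusually close. Put $\pi_j=\prod_{i\ne j}(z_j-z_i)$ and $\omega_j=\pi_j^{-2}/\sum_i\pi_i^{-2}$. The formula for a divided difference with double nodes gives
\begin{equation}\label{herm}
\begin{split}
\mathcal H(g)&:=\sum_{j=0}^{k+1}\omega_j\Big\{g'(z_j)-2g(z_j)\sum_{i\ne j}\frac1{z_j-z_i}\Big\}\\
&=\frac{g[z_0,z_0,\ldots,z_{k+1},z_{k+1}]}{\sum_j\pi_j^{-2}}.
\end{split}
\end{equation}
For $k=0$ this is the normalized error of the trapezoidal rule for $g'$. For every $k$, the derivatives have positive weights that sum to one.

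Fix $0<x\le y\le1$, and define the box
\[
D=\frac1{8k+12}\Big(\prod_{j=1}^k[2jx,(2j+1)x]\times[(2k+2)y,(2k+3)y]\Big).
\]
It lies in $[0,1/4]^{k+1}$, and its volume $|D|$ is a constant times $x^ky$. Let $\iota_I$ be the indicator that $\mathbf u=((z_j-z_0)/\ell)_{j=1}^{k+1}$ belongs to $D$. When $\iota_I=1$, any two of the $z_j$ are at least $x\ell/C$ apart, and $y\ell/C\le z_{k+1}-z_0\le y\ell$.

Take a smooth probability density $\chi$ supported on $[1/3,2/3]$, and put $\chi_I(t)=\chi((t-\inf I)/\ell)$. Define $A_i^I$ and $B_i^I$ by expanding
\[
\mathcal L_I(g):=\frac{\ell\,\iota_I}{|D|}\,\mathcal H\big(\chi_I(g-\Pi g)\big)
=\sum_iB_i^Ig'(t_i)-\sum_iA_i^Ig(t_i).
\]
Since $\Pi g$ involves only values of $g$, we have $B_i^I=\ell\iota_I|D|^{-1}\omega_j\chi_I(z_j)$ if $t_i=z_j$, and $B_i^I=0$ otherwise. With $\bar t_I$ the midpoint of $I$, the \emph{cluster weights} are $A_i=\sum_I\phi(\bar t_I)A_i^I$ and $B_i=\sum_I\phi(\bar t_I)B_i^I$.

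\begin{lem}\label{cluster}
On $\Omega$, the cluster weights satisfy (\ref{stable}) with $N_*=Nx^ky$, and
\[
\mathcal E=O_P(n^{-\gamma}x^{2k}y^cN_*^{-1/2}),\qquad\sum_i|A_i|^2=O_P\big(n^2/(x^2N_*)\big).
\]
\end{lem}
\textit{Proof.} Condition on the cells and the candidate points. We have $\E\iota_I\le C|D|$,
\[
0\le B_i^I\le C\ell\iota_I/|D|,\qquad|A_i^I|\le C\Lambda\iota_I/(x|D|).
\]
Lemma \ref{cells}(a) now bounds $\sum|B_i|$, $\sum|B_i|^2$ and $\sum|A_i|^2$ as stated.

Let $G$ be a component of $\chi_I(V-\Pi V)$, and suppose $\iota_I=1$. Subtract from $G$ its Taylor polynomial of degree $\lceil\gamma\rceil\le2k+2$ at $z_0$. This does not change the divided difference in (\ref{herm}), whose order is $2k+3$. By Lemma \ref{cells}(b), the $(2k+1)$th derivative of the remainder is bounded by $C\Lambda(y\ell)^c$ on $[z_0,z_{k+1}]$.

Apply the recursion for divided differences twice, each time removing a copy of $z_0$ or of $z_{k+1}$. This produces four differences of order $2k+1$, each divided by $(z_{k+1}-z_0)^2$. The numerator in (\ref{herm}) is therefore at most $C\Lambda(y\ell)^{c-2}$ in absolute value. Since $\pi_0^{-2}\ge(x\ell)^{-2k}(y\ell)^{-2}$, we obtain
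\begin{equation}\label{Lbound}
|\mathcal L_I(V)|\le C\Lambda\ell^{\gamma+1}x^{2k}y^c\,\iota_I/|D|.
\end{equation}

Suppose for the moment that the $z_j$ are uniform on $I$, and change variables to $(z_0,\mathbf u)$. If $\mathbf u\in D$ and some $z_j$ lies in the support of $\chi_I$, then all the $z_j$ lie in $I$. The integral over $z_0$ can thus be extended to $\mathbb R$. The coefficients in (\ref{herm}) do not depend on $z_0$, those of the values $G(z_j)$ sum to zero, and $\int G'=0$. Hence $\E\mathcal L_I(V)=0$. The same calculation gives $\E\sum_iB_i^I=\ell$. Under the true density, (\ref{unif}) and (\ref{Lbound}) therefore give
\[
|\E\mathcal L_I(V)|\le C\Lambda\ell^{\gamma+2}x^{2k}y^c,\qquad\E\sum_iB_i^I=\ell(1+O(\ell)).
\]

Now $\mathcal E=\sum_I\phi(\bar t_I)\otimes\mathcal L_I(V)$ is a sum of conditionally independent terms. By Lemma \ref{cells}(a), its conditional mean is $O_P(n^{-\gamma-1}x^{2k}y^c)$ and its conditional variance is $O_P(n^{-2\gamma}x^{4k}y^{2c}/N_*)$. As $N_*\le n$, this proves the bound on $\mathcal E$.

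Finally, by Riemann approximation the conditional mean of $\sum_iB_iT(t_i)^T$ is $S_0+O(\sum_I\ell^2/h^2)=S_0+O_P(1/N)$. Its conditional variance is at most $C\sum_I\ell^2/(h^2|D|)=O_P(1/N_*)$. $\Box$

\medskip
These lemmas give the following error bounds.

\begin{thm}\label{upper}
For each $\varepsilon>0$ there is $C$ such that, whenever $n\ge C$, $h\le1/C$ and $N_*\ge C$, the estimator (\ref{est}) satisfies with probability at least $1-\varepsilon$
\[
|\hat\bb(t_0)-\bb(t_0)|\le C\Big(h^s+\frac{\sigma}{\sqrt{mnh^3}}+\frac{n^{-\gamma}}{\sqrt{nh}}\Big)
\]
for the quadrature weights, and
\[
|\hat\bb(t_0)-\bb(t_0)|\le C\Big(h^s+n^{-\gamma}\frac{x^{2k}y^c+\rho/x}{\sqrt{nh\,x^ky}}\Big)
\]
for the cluster weights.
\end{thm}
\textit{Proof.} Work on $\Omega$ and on the event of Lemma \ref{instr}. By that lemma and (\ref{stable}),
\[
\hat\Sigma=S_0\otimes\Gamma+O_P\big(N_*^{-1/2}+h^{\min(\gamma,1)}\big)+o_P(1).
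\]
For $C$ large, it follows that $\|\hat\Sigma^{-1}\|\le2L\|S_0^{-1}\|$ with probability as close to one as we wish. Let $\theta$ have blocks $h^j\bb^{(j)}(t_0)/j!$, $0\le j\le q$, and put $\tilde\bb_i=(T(t_i)^T\otimes I_p)\theta$. Since $V'=U\bb$,
\begin{align*}
\hat\Sigma(\hat\theta-\theta)={}&-\mathcal E+\sum_iB_i\otimes U(t_i)\{\bb(t_i)-\tilde\bb_i\}\\
&+\sum_iA_i\otimes\{\hat V_i-V(t_i)\}-\sum_iB_i\otimes\{\hat U_i-U(t_i)\}\tilde\bb_i.
\end{align*}
The first sum is $O_P(h^s)$ by Taylor's theorem. The last two are conditionally centered, with variances at most $C\tau^2\sum|A_i|^2$ and $C\tau^2\sum|B_i|^2$. Lemmas \ref{quad} and \ref{cluster} complete the proof. $\Box$

\section{Minimax rate}
We begin by optimizing over the cluster sizes. Put $\bar\rho=\min(\rho,1)$ and
\[
\Phi(N)=\min\Big\{\frac{\max(x^{2k}y^c,\bar\rho/x)}{\sqrt{Nx^ky}}:\ 0<x\le y\le1,\ Nx^ky\ge1\Big\}.
\]
The feasible set is compact, provided that for $k=0$ we take $x=y$, as we may. Taking $x=y=1$ shows that $\Phi(N)\le N^{-1/2}$. Define
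\begin{equation}\label{expo}
\begin{gathered}
\kappa=\max\Big\{\frac{3k}{4k+2},\frac{2\gamma-k-1}{2\gamma+2}\Big\},\\
a=\frac{c}{1+k(2-c)},\qquad b=\frac{k(2-c)}{1+k(2-c)}.
\end{gathered}
\end{equation}
If this gives $a<1/2$, replace $(a,b)$ by $(1/2,\kappa)$. Thus $1/2\le a\le2$. We use the convention $0^0=1$.

\begin{lem}\label{lp}
$\Phi(N)=\max\{N^{-2},\ N^{-1/2}\bar\rho^{\,\kappa},\ N^{-a}\bar\rho^{\,b}\}$ for $N\ge1$.
\end{lem}
\textit{Proof.} By continuity we may assume $\bar\rho>0$. Write $x=e^{-u-v}$ and $y=e^{-v}$ with $u,v\ge0$. If $\bar\rho/x>x^{2k}y^c$, shrinking $(u,v)$ towards the origin until equality holds decreases the objective. Hence $-\log(\sqrt N\Phi(N))$ is the maximum of $3ku/2+(\gamma-(k+1)/2)v$ subject to
\[
ku+(k+1)v\le\log N,\qquad(2k+1)u+(\gamma+1)v\le\log(1/\bar\rho).
\]
By linear programming duality, this equals the minimum of $u^*\log N+v^*\log(1/\bar\rho)$ over $u^*,v^*\ge0$ with
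\[
ku^*+(2k+1)v^*\ge\tfrac{3k}2,\qquad(k+1)u^*+(\gamma+1)v^*\ge\gamma-\tfrac{k+1}2.
\]
The two boundary lines meet at $(a-1/2,b)$, with $a,b$ as in (\ref{expo}) before any replacement. The points $(3/2,0)$, $(0,\kappa)$ and, after the replacement, $(a-1/2,b)$ are feasible and include every vertex. They give the three terms. $\Box$

\medskip
The rate will be $r=\max(r_1,r_2)$, where
\begin{equation}\label{rate}
\begin{split}
r_1&=(\tau^2/n)^{\frac s{2s+3}},\\
r_2&=\max\Big\{n^{-\frac{(\gamma+2)s}{s+2}},\ \big(n^{-2\gamma-1}\bar\rho^{\,2\kappa}\big)^{\frac s{2s+1}},\ \big(n^{-\gamma-a}\bar\rho^{\,b}\big)^{\frac s{s+a}}\Big\}.
\end{split}
\end{equation}
By Lemma \ref{lp} and $\gamma\le s$, the bandwidth $h_2=r_2^{1/s}$ satisfies
\begin{equation}\label{balance}
h_2^s=n^{-\gamma}\Phi(nh_2),\qquad n^{-1}\le h_2\le n^{-(2\gamma+1)/(2s+1)}.
\end{equation}

For the lower bound we hide a change in $\bb$ by changing the covariates between the observation times. The covariates are not allowed to depend on those times. We therefore draw them from a prior that is almost invariant under the required changes.

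Let $(\Psi_{ji})_{j\ge0,i\in\mathbb Z}$ be the orthonormal Meyer basis of $L^2(\mathbb R)$ \citep{meyer}. Level $0$ consists of the scaling functions, and level $j\ge1$ of the wavelets at scale $2^{1-j}$. The generators are Schwartz functions, and for $j\ge1$ the Fourier transforms are supported where the modulus of the frequency lies in $2^j[\pi/3,4\pi/3]$. Fix $y_0\in(0,1]$, put $j_0=\lceil\log_2(n/y_0)\rceil$, and let
\begin{equation}\label{prior}
g=\sum_{j,i}(1+|j-j_0|)^{-2}\,2^{-j(\gamma+1/2)}\vartheta_{ji}\Psi_{ji},
\end{equation}
where the $\vartheta_{ji}$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Put
\[
\|w\|_*^2=\sum_{j,i}(1+|j-j_0|)^4\,2^{j(2\gamma+1)}\langle w,\Psi_{ji}\rangle^2.
\]

\begin{lem}\label{shift}
The norm $\|g\|_\gamma$ is bounded by a constant depending only on $\gamma$. For smooth compactly supported $w$, the total variation distance between the laws of $g$ and $g+w$ is at most $C\|w\|_*$.
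\end{lem}
\textit{Proof.} The $u$th derivative of level $j$ in (\ref{prior}) is bounded by $C_u(1+|j-j_0|)^{-2}2^{j(u-\gamma)}$. That level therefore has H\"older norm at most $C(1+|j-j_0|)^{-2}$, which is summable in $j$.

The square root of the density of $\vartheta_{ji}$ has a square integrable derivative on $\mathbb R$. A shift by $v$ thus has squared Hellinger distance at most $Cv^2$. Squared Hellinger distance is subadditive over independent coordinates, and Hellinger distance bounds total variation. $\Box$

\medskip
Let $\Xi$ be a Poisson process on $\mathbb R$ of intensity $2Ln$, with the point $t_0-h$ added. Thinning the Poisson points with probability $f/L$ yields a Poisson$(2n)$ number of independent draws from $f$. We can therefore couple $\Xi$ with the design so that $\{t_1,\ldots,t_n\}\subset\Xi$ with probability $1-o(1)$.

A \emph{gap} $G$ is an interval between successive points of $\Xi$. The scaled lengths $\xi_G=n|G|$, listed from $t_0-h$ in both directions, are independent exponential variables of rate $2L$. Let $\bar z_G$ be the midpoint of $G$, and let $d_0=d_1\le d_2\le\cdots$ be its distances to the points of $\Xi$. Put
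\[
x_j=\min(1,2nd_j),\qquad F_G=x_{k+1}^c\prod_{j=1}^kx_j^2,\qquad W_G=\prod_{j=1}^{k+1}x_j.
\]
The $x_j$ depend on $G$, and $x_1=\min(1,\xi_G)$. The next lemma gives the cost of adding mass to one gap without changing any value on $\Xi$.

\begin{lem}\label{atoms}
There are smooth functions $w_G$, supported within $1/(2n)$ of $\bar z_G$, such that
\[
w_G(z)=0,\qquad\int_{-\infty}^zw_G=1\{z>\bar z_G\}\qquad(z\in\Xi).
\]
For every finitely supported family of numbers $(v_G)$,
\[
\Big\|\sum_Gv_Gw_G\Big\|_*^2\le Cn^{2\gamma+2}\sum_G\frac{v_G^2}{x_1^2F_G^2}\Big(1+\Big|\log\frac{x_{k+1}}{y_0}\Big|\Big)^4.
\]
\end{lem}
\textit{Proof.} Translate so that $\bar z_G=0$. Put $R=R_G=x_{k+1}/(2n)$ and $\Theta(t)=1\{t>0\}$. The interval $(-R,R)$ contains at most $k+1$ points of $\Xi$. Let $P$ be the Hermite polynomial matching $\Theta$ and its first derivative at these points, with $P=0$ if there are none. Let $\chi_0$ be a fixed smooth function, supported in $(-1,1)$ and equal to one near $0$. Define
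\[
w_G=\big\{\Theta+\chi_0(\cdot/R)(P-\Theta)\big\}'.
\]
The function in braces is smooth and agrees with $\Theta$ to first order on $\Xi$. This gives the two identities.

For nonzero nodes with $|u_0|\le\cdots\le|u_j|$, repetitions allowed, we claim that
\[
|\Theta[u_0,\ldots,u_j]|\le\frac{2^j}{|u_1|\cdots|u_j|}.
\]
This is clear for $j=0$. For $j\ge1$ the difference vanishes if all nodes have the same sign. Otherwise their diameter is at least $|u_j|$, and we apply the recursion that removes the leftmost or the rightmost node. The ordered moduli of either remaining set dominate $|u_0|,\ldots,|u_{j-1}|$, so induction proves the claim.

Use Newton's formula with the doubled nodes ordered by modulus. It bounds $|P|$ on $[-R,R]$ by $CH_G$, where
\[
H_G=\frac{x_{k+1}}{x_1}\prod_{j=1}^k\Big(\frac{x_{k+1}}{x_j}\Big)^2\ge1.
\]
Since $P$ has bounded degree, $\|w_G^{(j)}\|_\infty\le C_jH_GR^{-j-1}$ for every $j$.

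Fix an integer $J>\gamma+1$, and let $\nabla_u^J$ be the $J$th difference with step $u$. Then
\[
\|\nabla_u^Jw_G\|_{L^2}^2\le CH_G^2R_G^{-1}\min\{1,(u/R_G)^{2J}\}.
\]
Each support lies in an interval around $\bar z_G$ containing at most $k+1$ points of $\Xi$, so any $t$ belongs to at most $2k+4$ supports. Consequently, for $w=\sum v_Gw_G$, at most $(J+1)(2k+4)$ terms of $\nabla_u^Jw(t)$ are nonzero.

On the Fourier support of level $j\ge1$, the multiplier of $\nabla^J_{2^{-j}}$ has modulus at least one. Bessel's inequality and Plancherel's theorem give
\[
\sum_i\langle w,\Psi_{ji}\rangle^2\le\|\nabla^J_{2^{-j}}w\|_{L^2}^2
\le C\sum_Gv_G^2H_G^2R_G^{-1}\min\{1,(2^jR_G)^{-2J}\}.
\]
The outer inequality also holds for $j=0$, by using $\|w\|_{L^2}^2$. Multiply by the weights in $\|\cdot\|_*^2$ and sum over $j$. The terms decay geometrically on both sides of $2^j=1/R_G$, apart from the polynomial weight. Thus
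\[
\|w\|_*^2\le C\sum_Gv_G^2H_G^2R_G^{-2\gamma-2}\big(1+|\log(x_{k+1}/y_0)|\big)^4.
\]
Finally, $H_GR_G^{-\gamma-1}=(2n)^{\gamma+1}/(x_1F_G)$. $\Box$

\medskip
Fix a smooth function $\psi$ supported on $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$. For $\eta>0$, put $\beta^*(t)=\eta\psi((t-t_0)/h)$.

\begin{lem}\label{cost}
Let $n\ge C$ and $\lambda=1+\log N$. One can choose a nonrandom $y_0$, and a smooth function $w$ determined by $\Xi$, with the following properties. The function $w$ has compact support in $(0,\infty)$ and vanishes on $\Xi$. With $\Delta(z)=\int_0^z(\beta^*-w)$ and the convention $0/0=0$,
\begin{equation}\label{costbd}
\|w\|_*^2+\frac1{\tau^2}\sum_{z\in\Xi}\Delta(z)^2\le C\eta^2n^{2\gamma}\Phi(N)^{-2}\lambda^{4k+5}
\end{equation}
holds with probability at least $0.9$. The power of $\lambda$ can be omitted if $\rho\ge1$, or if $k=0$ and $\gamma\ne1/2$.
\end{lem}
\textit{Proof.} Let $\mathcal G$ consist of the first $\lceil500LN\rceil$ gaps to the right of $t_0-h$. By Markov's inequality they cover the window with probability at least $0.99$, and we work on this event. Put $\mu_G=\int_G\beta^*$, so that $|\mu_G|\le C\eta\xi_G/n$.

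Call a gap \emph{long} if $\xi_G\ge1$, and \emph{short} otherwise. Divide the gaps into runs, each consisting of a long gap and all the consecutive short gaps preceding it. Let $\nu_G$ be the number of gaps in the run of $G$. It has geometric tails, and given that $G$ is short it is independent of $\xi_G$.

We shall declare some short gaps \emph{postponed}. For these, let $G^+$ be the long gap ending the run. For all other gaps let $G^+=G$. Set
\[
w=\sum_{G\in\mathcal G}\mu_Gw_{G^+}.
\]
For $z\in\Xi$, $\Delta(z)$ is the sum of $\mu_G$ over postponed gaps with $\bar z_G<z<\bar z_{G^+}$. Apply the Cauchy--Schwarz inequality within each run, and then Lemma \ref{atoms}, noting that $x_j=1$ for long gaps. The left side of (\ref{costbd}) is at most $C\eta^2n^{2\gamma}(S_1+S_2+S_3)$, where, with sums restricted to $\mathcal G$,
\begin{gather*}
S_1=(1+|\log y_0|)^4\sum\nu_G\xi_G^2,\qquad
S_2=\rho^{-2}\sum_{\rm postponed}\nu_G^2\xi_G^2,\\
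S_3=\sum_{\rm other\ short}F_G^{-2}\big(1+|\log(x_{k+1}/y_0)|\big)^4.
\end{gather*}
In each case below we bound expectations, possibly after discarding events of total probability at most $0.02$. Markov's inequality then gives the claim. Recall that $N\le\Phi(N)^{-2}$.

\emph{Case 1: $\rho\ge1$.} Take $y_0=1$ and postpone every short gap. Then $S_3=0$ and $\E(S_1+S_2)\le CN$.

\emph{Case 2: $\rho<1$, $k=0$ and $\gamma\ne1/2$.} Here $F_G=\xi_G^\gamma$ for short gaps. If $\gamma<1/2$, take $y_0=1$ and postpone nothing. Then $\E(S_1+S_3)\le CN$, since $u^{-2\gamma}(1+|\log u|)^4$ is integrable on $(0,1)$.

If $\gamma>1/2$, take $y_0=\max(N^{-1},\rho^{1/(\gamma+1)})$. Postpone the gaps with $\xi_G<\delta_1y_0$, where $\delta_1$ is a small constant. Integration gives $\E(S_1+S_3)\le CNy_0^{1-2\gamma}$. If $y_0=1/N$, then with probability at least $0.99$ no gap of $\mathcal G$ is postponed. Otherwise $\E S_2\le CNy_0^3/\rho^2=CNy_0^{1-2\gamma}$. Taking $x=y=y_0$ in the definition of $\Phi$ shows that $Ny_0^{1-2\gamma}\le\Phi(N)^{-2}$.

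\emph{Case 3: $\rho<1$ in general.} Take $y_0=1$, so that $\E S_1\le CN$. Postpone a short gap exactly when $F_G<\rho/x_1$.

The $j+1$ points nearest to $\bar z_G$ span $j$ consecutive gaps, and the gap added at step $j$ has length at most $2d_j$. Up to step $k+1$ there are $2^k$ possible orders in which gaps are added. Independence of the lengths gives
\[
\PP(x_j\le u_j,\ 1\le j\le k+1)\le C\prod_ju_j\qquad(0<u_j\le1).
\]
There are at most $(i+1)^k$ vectors of nonpositive powers of two with product $2^{-i}$. Summing over them yields
\[
\PP(W_G\le u)\le Cu\,(1+\log(1/u))^k\qquad(0<u\le1).
\]
Put $N'=C_1N\lambda^k$ with $C_1$ large. By union bounds, with probability at least $0.98$ all $G\in\mathcal G$ satisfy $W_G\ge1/N'$ and $\nu_G\le C\lambda$. The tail bound also gives
\[
\E\big[W_G^{-1}1\{W_G\ge1/N'\}\big]\le C\lambda^{k+1}.
\]

On the event just described, let $y=x_{k+1}$ and let $x$ be the geometric mean of $x_1,\ldots,x_k$, with $x=x_1$ if $k=0$. Then $x_1\le x\le y$, $x^ky=W_G$ and $x^{2k}y^c=F_G$. The pair $(x,y)$ is feasible for $\Phi(N')$, so
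\[
\max(F_G,\rho/x_1)\ge\Phi(N')\sqrt{N'W_G}.
\]
Since also $|\log x_{k+1}|\le\log N'\le C\lambda$, we obtain
\[
S_2+S_3\le\frac{C\lambda^4}{N'\Phi(N')^2}\sum_{G\in\mathcal G}W_G^{-1}1\{W_G\ge1/N'\}.
\]
The right side has mean at most $C\lambda^5\Phi(N')^{-2}$. By Lemma \ref{lp}, $\Phi(N')\ge(N/N')^2\Phi(N)$. This proves (\ref{costbd}). $\Box$

\medskip
We are ready for the main result. Let
\[
\mathcal R_\varepsilon=\inf\Big\{u>0:\ \inf_{\tilde\bb}\ \sup\ \PP\big(|\tilde\bb-\bb(t_0)|>u\big)\le\varepsilon\Big\},
\]
where $\tilde\bb$ ranges over all estimators and the supremum is over all models satisfying (i)--(iv).

\begin{thm}\label{main}
Let $0<\varepsilon\le1/4$, and let $L$ exceed a constant depending only on $p,s,\alpha$. Let $r=\max(r_1,r_2)$ be given by (\ref{rate}). There is $C$ such that, for all $n\ge C$, $m\ge p$ and $0\le\sigma\le1$,
\[
C^{-1}(\log n)^{-2k-5/2}\,r\le\mathcal R_\varepsilon\le Cr.
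\]
The logarithmic factor can be omitted in each of the following cases:
\begin{enumerate}
\item[(a)] $m\le\sigma^2n^{2\gamma+2}$, in which case $r_2=n^{-(2\gamma+1)s/(2s+1)}$;
\item[(b)] $\gamma=s$, in which case $r_2=n^{-s}$;
\item[(c)] $\gamma\le2$ and $\gamma\ne1/2$.
\end{enumerate}
The upper bound is attained by (\ref{est}). The lower bound holds even if $f$ is known and the errors are $N(0,\sigma^2)$.
\end{thm}
\textit{Proof.} \emph{Upper bound.} Let $C_2$ be a large constant. If $\rho\ge1$, then $\Phi(N)=N^{-1/2}$, and we use the quadrature weights with $h=C_2r^{1/s}$. If $\rho<1$, we use the cluster weights with $h=C_2h_2$ and a pair $(x,y)$ attaining $\Phi(nh_2)$. In both cases $N_*\ge C_2$, and $h\to0$ uniformly in $m$ and $\sigma$. Theorem \ref{upper} and (\ref{balance}) give $\mathcal R_\varepsilon\le Cr$.

\emph{Lower bound.} We use the usual reduction to testing \citep[Chapter 2]{tsybakov}. Suppose two mixtures of admissible models have $\beta_1(t_0)=0$ and $\beta_1(t_0)=\eta$, and their data laws are within $1/3$ in total variation. Every test between them has an error probability of at least $1/3$, so $\mathcal R_\varepsilon\ge\eta/2$.

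Take Gaussian errors, and compare $\beta_1=0$ with $\beta_1=\beta^*$, where $\eta\le\delta h^s$ and $\delta$ is a small constant. Then $\|\beta^*\|_s\le1$. Divide the experiments into $p$ groups, each of size at least $m/(2p)$, and write $\mathbf e_d$ for the $d$th unit vector.

First let $\beta_d=0$ for $d\ge2$. Take $\bX_l(t)=\exp(\int_0^t\beta_1)\mathbf e_1$ in group $1$, and $\bX_l=\mathbf e_d$ in group $d\ge2$. Both models are admissible. Since $\int\psi=0$, their trajectories agree outside the window, and inside it they differ by at most $C\eta h$. For $\tau>0$ the Kullback--Leibler divergence is at most $C\tau^{-2}nh^3\eta^2$. Taking $h=r_1^{1/s}$ and $\eta=\delta h^s$, Pinsker's inequality gives $\mathcal R_\varepsilon\ge r_1/C$. This comparison does not need $nh\ge1$.

With $h=1/(6Ln)$ and $\eta=\delta h^s$, the window contains no observation with probability at least $2/3$. The same two models therefore give $\mathcal R_\varepsilon\ge n^{-s}/C$ for every $\sigma$. This completes the proof when $\gamma=s$.

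It remains to treat $r_2$ when $\gamma<s$, so that $p\ge2$ and $\gamma=\alpha$. Take $h=h_2$, $\beta_2=1$ and $\beta_d=0$ for $d\ge3$. Draw one function $g$ from (\ref{prior}), independently of $\Xi$ and the design, with $y_0$ as in Lemma \ref{cost}. In groups $d=1,2$ put
\begin{equation}\label{family}
\begin{split}
X_{1l}(t)&=\exp\Big\{\int_0^t(g+\beta_1)+(d-1)(t-t_0)\Big\},\\
X_{2l}(t)&=\{g(t)+d-1\}X_{1l}(t),
\end{split}
\end{equation}
with the other coordinates zero. In groups $d\ge3$ put $\bX_l=\mathbf e_d$.

Equation (\ref{ode}) holds, and Lemma \ref{shift} gives (iii) for large $L$. At $t_0$, the first two coordinates in groups $1$ and $2$ are $(1,g(t_0))$ and $(1,g(t_0)+1)$, multiplied by a factor bounded away from zero and infinity. These two bounded vectors have determinant one, so (iv) holds for large $L$.

Condition on $\Xi$ and the design. Suppose that the design lies in $\Xi$ and that (\ref{costbd}) holds, which has probability at least $0.9-o(1)$. Choose $\eta=\delta h^s\lambda^{-2k-5/2}$, or $\eta=\delta h^s$ in cases (a) and (c). By (\ref{balance}), the left side of (\ref{costbd}) is at most $C\delta^2$.

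Let $P_0$ and $P_1$ be the conditional mixture laws for $\beta_1=0$ and $\beta_1=\beta^*$. Let $P_0'$ be the auxiliary law obtained from $P_0$ by replacing $g$ with $g+w$ in (\ref{family}). Lemma \ref{shift} gives ${\rm TV}(P_0,P_0')\le C\delta$.

Now compare $P_0'$ and $P_1$ at the same $g$. Since $w(t_i)=0$, the state vectors of groups $1$ and $2$ at $t_i$ differ exactly by the factor $e^{\Delta(t_i)}$. Also $|\Delta(t_i)|\le C\delta\tau\le1$. If $\tau=0$, the two laws coincide. Otherwise their Kullback--Leibler divergence given $g$ is at most $C\tau^{-2}\sum_i\Delta(t_i)^2\le C\delta^2$. Averaging over $g$ gives ${\rm TV}(P_0',P_1)\le C\delta$.

The unconditional data laws are thus within $0.1+o(1)+C\delta\le1/3$ in total variation. Hence $\mathcal R_\varepsilon\ge\eta/2$. Since $h^s=r_2$ and $\lambda\le1+\log n$, the theorem follows. $\Box$

\begin{rmk}\label{compare}
For fixed $m$ and $\sigma>0$, the rate is $n^{-s/(2s+3)}$ for every $\alpha>0$, and two error moments suffice. With three derivatives, as in \citet{lian}, it is $n^{-1/3}$. Theorem 1 of that preprint states a bias of order $h^2+(nh^2)^{-1}$ and a variance of order $n^{-2}h^{-3}+n^{-1}$. At $h=n^{-1/4}$ these would give the rate $n^{-1/2}$, so by Theorem \ref{main} they cannot hold uniformly. With the variance order $(nh^3)^{-1}$ found here, a bias of order $h^2$ gives only $n^{-2/7}$. This comparison concerns the preprint; we have not checked the statement in the journal version.
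\end{rmk}

\begin{rmk}
Let $\bar m=m/\sigma^2$. The term $r_1$ dominates for $\bar m\le n^{2\gamma+(4\gamma+2)/(2s+1)}$. From there to $\bar m=n^{2\gamma+2}$, further experiments do not improve the rate. If $1/2<\gamma<s$, improvement then resumes. For example, with $p\ge2$, $s=2$ and Lipschitz covariates,
\[
\mathcal R_\varepsilon\asymp
\begin{cases}
(\bar mn)^{-2/7},&\bar m\le n^{16/5},\\
n^{-6/5},&n^{16/5}\le\bar m\le n^4,\\
n^{-4/5}\bar m^{-1/10},&n^4\le\bar m\le n^{16/3},\\
n^{-4/3},&\bar m\ge n^{16/3}.
\end{cases}
\]
In general, $\sigma=0$ gives $r=n^{-s(\gamma+u)/(s+u)}$ with $u=\min\{2,\max(\gamma,1/2)\}$.
\end{rmk}

\begin{rmk}
Randomness of the times is essential when $\gamma<s$. On the grid $t_i=i/n$, take $\beta_1=\delta n^{-\gamma}$ and $g(t)=-\delta n^{-\gamma}(1-\cos2\pi nt)$ in (\ref{family}). The data have the same law as for $\beta_1=g=0$. The minimax error on the grid is therefore at least of order $n^{-\gamma}$ for every $m$, whereas $r_2$ is smaller by a power of $n$.
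\end{rmk}

\section{Conclusion}
We have found the pointwise minimax exponent for time-varying coefficients of noisy state variables, for all smoothness levels and any number of experiments. Combining the experiments through independent instruments avoids quadratic forms in the errors. The rate is then governed by the effective noise $\sigma/\sqrt m$ and by the behavior of the covariates between observation times. A logarithmic gap between the bounds remains only when $m>\sigma^2n^{2\gamma+2}$, $\gamma<s$, and either $\gamma=1/2$ or $\gamma>2$. Our tuning uses the smoothness bounds, the noise level and $\varepsilon$. Adaptation to these quantities and the construction of confidence intervals are left open.

\end{document}
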